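# Exact solutions of vector variational inequalities with noncompact criteria on typical convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when approximate solutions of a vector variational inequality lead to exact ones on a feasible set that need not be weakly compact. Let $X$ be a Banach space with separable dual. We prove that most bounded closed convex sets $A\subset X$, in the sense of Baire category, have the following property. Suppose that $Y$ is superreflexive and ordered by a normal cone, and that $F:A\to L(X,Y)$ is continuous, has relatively compact range and stays at a positive distance from the compact operators. Then the approximate solutions attached to a generic weight accumulate in norm at exact solutions. For a dense family of sets $A$, the same holds for every Banach space $Y$, provided that the values of $F$ are weakly compact operators. By James' theorem, these results have no scalar counterpart in nonreflexive spaces. We also show that $X$ can be renormed so that the norm-attaining functionals are residual in every infinite-dimensional closed affine subspace of $X^*$ if and only if $X^*$ does not contain $\ell_1$.

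**Keywords** Vector variational inequality · Approximate solution · Existence · James' theorem · Baire category

**Mathematics Subject Classification (2020)** 49J40 · 90C29 · 46B20

## 1 Introduction

Vector variational inequalities describe optimality and equilibrium in the presence of several criteria; see Ref. [8]. The standard existence theorems, such as those in Ref. [4,7], descend from the theorem of Hartman and Stampacchia [9]. They rely on compactness of the feasible set, or on the weak compactness that reflexivity provides.

Yang and Zheng [19] studied $\varepsilon$-solutions in general Banach spaces. They showed that a small gap in one weighted scalar problem yields an approximate solution. They also showed that, on a convex set, the weak vector problem is solvable exactly when one of the weighted problems is. A vector problem thus has as many chances of being solvable as it has weights. This raises the question whether the freedom to choose the weight can replace compactness of the feasible set.

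With one criterion there is no such freedom. By James' theorem [10], every bounded closed convex set that is not weakly compact carries an unsolvable variational inequality with a constant operator. One-sided and conic versions of that theorem are given in Ref. [3,16]; see also Ref. [15]. The theorems of Bishop and Phelps [2] and of Stegall [18] produce many functionals that attain their suprema, but they use perturbations from the whole dual space. The weights of a vector problem usually reach only a nowhere dense part of it. Indeed, Ref. [1] exhibits infinite-dimensional closed subspaces of classical dual spaces with no nonzero norm-attaining functional; see Ref. [5] for later work.

In this paper we show that the weights can replace compactness when the criteria form a noncompact operator. We assume that $X^*$ is separable and that $F$ is continuous with relatively compact range. We assume neither monotonicity of $F$ nor reflexivity of $X$.

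Theorem 3.1 concerns superreflexive objective spaces with normal cones. It says that, on most bounded closed convex sets, every problem whose values stay away from the compact operators has exact solutions for a residual set of weights. One exceptional family of feasible sets serves for all objective spaces, cones and mappings, and the mapping is never perturbed. Theorem 3.2 allows arbitrary objective spaces, for a dense family of feasible sets, under a condition satisfied by weakly compact noncompact operators when the cone is normal. Theorem 3.3 treats surjective operators onto infinite-dimensional spaces whose dual cone has an interior point. There, a copy of $\ell_1$ in $X^*$ is the only obstruction to finding a convex body on which all such problems are solvable.

The proofs use sums of functionals with rapidly decreasing coefficients, as does James' proof. He uses such sums to prevent a supremum from being attained. We use weakly null terms, together with small balls of finite codimension attached to the feasible set, to force it to be attained.

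## 2 Preliminaries

All Banach spaces are real, and $B_X$ is the closed unit ball of $X$. Let $\mathcal B(X)$ be the family of nonempty bounded closed convex subsets of $X$. It is complete in the Hausdorff metric $d_H$. A *convex body* is a member of $\mathcal B(X)$ with nonempty interior. The convex bodies form an open dense subset of $\mathcal B(X)$, and none of them is weakly compact if $X$ is not reflexive. A subset of a complete metric space is *residual* if it contains a dense $G_\delta$ set.

Let $Y$ be a Banach space and $C\ne Y$ a closed convex cone in $Y$. Put
$$C^+=\{c\in Y^*:\langle c,y\rangle\ge0\ \ \forall y\in C\},\qquad C^{\#}=\{c\in Y^*:\langle c,y\rangle>0\ \ \forall y\in C\setminus\{0\}\}.$$
We call the elements of $C^+$ *weights*. Note that $\operatorname{int}C^+\subset C^\#$.

We use normality of $C$ in its dual form $C^+-C^+=Y^*$. It holds for the positive cone of a Banach lattice, and whenever $\operatorname{int}C^+\neq\emptyset$. If $C$ is normal and $D=C^+\cap B_{Y^*}$, then $D-D$ is weak\* compact, convex, symmetric and absorbing. Hence it is a neighbourhood of $0$. By Schauder's theorem on adjoints, it follows that for normal $C$ and $T\in L(X,Y)$,
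$$T\text{ is not compact}\ \Longrightarrow\ T^*(C^+\cap B_{Y^*})\text{ is not totally bounded}.\tag{1}$$

For $A\in\mathcal B(X)$ and $F:A\to L(X,Y)$, we consider the problems
$$\text{(WVVI)}\qquad\text{find }a\in A\text{ with }F(a)(x-a)\notin-\operatorname{int}C\text{ for all }x\in A,$$
$$\text{(VVI)}\qquad\text{find }a\in A\text{ with }F(a)(x-a)\notin-C\setminus\{0\}\text{ for all }x\in A.$$
The first is considered only when $\operatorname{int}C\neq\emptyset$. In that case every solution of (VVI) solves (WVVI). The *gap* of a weight $c$ is
$$G_c(a)=\sup_{x\in A}\langle F(a)^*c,a-x\rangle\ge0 .$$
A zero of $G_c$ solves (WVVI) if $c\ne0$, and it solves (VVI) if $c\in C^\#$. Conversely, every solution of (WVVI) is a zero of $G_c$ for some nonzero weight $c$ [19, Corollary 3.1]. If $\|c\|=1$ and $G_c(a)\le\varepsilon$, then $a$ is a $2\varepsilon$-solution of (WVVI) in the sense of Ref. [19], by Proposition 3.1 there.

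We call the mapping $F$ *compact* if it is norm continuous and $\mathcal K_F:=\overline{F(A)}$ is norm compact. This does not require the operators $F(a)$ to be compact. For example, every constant mapping is compact.

A weight $c$ is *regular* if every sequence $(a_n)$ in $A$ with $G_c(a_n)\to0$ has a norm convergent subsequence.

**Proposition 2.1** *Let $F$ be compact. Then $\inf_AG_c=0$ for every weight $c$. If $c$ is regular, the zero set of $G_c$ is nonempty and compact.*

*Proof* Let $\varepsilon>0$. The set $\{T^*c:T\in\mathcal K_F\}$ is compact. Hence there is a finite set $H\subset A$ on which each of its members comes within $\varepsilon$ of its infimum over $A$. The finite-dimensional theorem of Ref. [9] gives $a\in\operatorname{conv}H$ with $\langle F(a)^*c,x-a\rangle\ge0$ for all $x\in H$. Thus $G_c(a)\le\varepsilon$. The second assertion follows because $G_c$ is continuous. ∎

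For compact $F$, we say that $(F,A)$ is *generically solvable* if, for every $\bar c\in C^+$, the regular weights are residual in $\bar c+C^+$ for the norm topology. By Proposition 2.1, this has two consequences:

- (WVVI) has a solution if $\operatorname{int}C\ne\emptyset$;
- (VVI) has a solution if $C^\#\neq\emptyset$, because $C^\#+C^+\subset C^\#$.

We detect regular weights by means of slices. Let $\chi$ be the Hausdorff measure of noncompactness, that is, $\chi(S)$ is the infimum of the radii for which finitely many balls cover $S$. Recall that $\chi(\operatorname{conv}S)=\chi(S)$. For a nonempty bounded set $S\subset X$ and a nonempty compact set $K\subset X^*$, put $\sigma_S(f)=\sup_{x\in S}\langle f,x\rangle$ and
$$S[K,\eta]=\{x\in S:\langle f,x\rangle\ge\sigma_S(f)-\eta\text{ for some }f\in K\},\qquad\beta(S,K)=\inf_{\eta>0}\chi(S[K,\eta]).$$
Clearly $\beta(S,K_1\cup K_2)=\max\{\beta(S,K_1),\beta(S,K_2)\}$. For a Banach space $E$, a set $\mathcal R\subset L(E,X^*)$ and $c\in E$, we write $\mathcal Rc=\{Rc:R\in\mathcal R\}$.

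**Lemma 2.1** *Let $A\in\mathcal B(X)$.*

(i) *If $\mathcal R\subset L(E,X^*)$ is nonempty and compact, then $c\mapsto\beta(A,\mathcal Rc)$ is upper semicontinuous.*

(ii) *If $S\subset LB_X$, $K\subset MB_{X^*}$, $d_H(A,\overline{\operatorname{conv}}\,S)\le\tau$ and $\gamma>0$, then*
$$\beta(A,K)\le\chi(S[K,\gamma])+\tau(1+4LM/\gamma).$$

(iii) *If $F$ is compact, $c$ is a weight and $\beta(A,\{-T^*c:T\in\mathcal K_F\})=0$, then $c$ is regular.*

*Proof* (i) Given $\eta>0$, we have $A[\mathcal Rc',\eta/2]\subset A[\mathcal Rc,\eta]$ for all $c'$ close to $c$.

(ii) Let $x\in A[K,\eta]$, with corresponding functional $f\in K$. Take $y\in\operatorname{conv}S$ with $\|x-y\|\le\tau+\eta$. Then $\langle f,y\rangle\ge\sigma_S(f)-\zeta$, where $\zeta=2M\tau+(M+1)\eta$. Write $y$ as a convex combination of points of $S$. The points outside $S[K,\gamma]$ have total coefficient at most $\zeta/\gamma$. Replacing them by a point of $S[K,\gamma]$ moves $y$ by at most $2L\zeta/\gamma$. Therefore
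$$\chi(A[K,\eta])\le\chi(S[K,\gamma])+\tau+\eta+2L\zeta/\gamma .$$
Now let $\eta\to0$.

(iii) Let $K=\{-T^*c:T\in\mathcal K_F\}$. If $G_c(a_n)\to0$, then each $A[K,\eta]$ contains all but finitely many $a_n$. Hence $\{a_n\}$ is totally bounded. ∎

We shall also use three known results.

**Proposition 2.2**

(i) (Ref. [12]) *Let $(d_i)$ be a basic sequence in a superreflexive space with $0<\inf\|d_i\|\le\sup\|d_i\|<\infty$. Then there are $p>1$ and $M_0>0$ such that $\|\sum_{i\in I}d_i\|\le M_0|I|^{1/p}$ for every finite set $I$.*

(ii) (Ref. [17]) *An infinite-dimensional Banach space that does not contain $\ell_1$ contains a normalized weakly null sequence.*

(iii) (Ref. [13]) *If $X$ is separable and $X^*$ contains $\ell_1$, then some bounded linear operator maps $X$ onto $c_0$.*

## 3 Main results

In this section $X^*$ is separable, and hence so is $X$. Fix finite-dimensional subspaces $V_1\subset V_2\subset\cdots$ of $X^*$ with dense union, and put
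$$W_n=\{x\in B_X:\langle f,x\rangle=0\ \ \forall f\in V_n\},\qquad q_n(f)=\sigma_{W_n}(f)=\operatorname{dist}(f,V_n).$$
Such seminorms are familiar from the renorming in Ref. [6]. They satisfy $q_n\le\|\cdot\|$ and decrease to $0$ uniformly on compact sets. Nevertheless, each of them detects weakly null sequences.

**Lemma 3.1** *If $u_i\to0$ weakly in $X^*$, then $\liminf_iq_n(u_i)\ge\frac12\liminf_i\|u_i\|$ for every $n$.*

*Proof* Choose $v_i\in V_n$ with $\|u_i-v_i\|=q_n(u_i)$. Pass to a subsequence along which $q_n(u_i)$ tends to its lower limit $\ell$ and $v_i\to v$. Since $u_i-v_i\to-v$ weakly, we have $\|v\|\le\ell$. Along this subsequence, $\limsup\|u_i\|\le\ell+\|v\|\le2\ell$. ∎

The next lemma is the main step. We attach small copies of the sets $W_n$ to a dense sequence in a set $P$. After one small change of the weight, every functional in a compact family has a strictly larger supremum on the attached sets than on $P$.

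**Lemma 3.2** *Let $L,M\ge1$, $\rho>0$ and $\delta,r\in(0,1)$, and put $\kappa=\delta\rho/(27L)$. Let $P\subset LB_X$ be nonempty, let $(x_n)_{n>n_0}$ be a dense sequence in $P$, and put*
$$S=\bigcup_{n>n_0}(x_n+\delta W_n).$$
*Let $\Gamma=\{c_\infty,c_1,c_2,\dots\}$ be a bounded subset of a Banach space $E$, let $\hat c\in E$, and put $d_i=c_i-c_\infty$. Let $\mathcal R_0\subset\mathcal R\subset L(E,X^*)$ be nonempty compact sets such that*

(a) *$\|Rc\|\le M$ for all $R\in\mathcal R$ and $c\in\Gamma\cup\{\hat c\}$;*

(b) *for every $R_0\in\mathcal R_0$, the sequence $(R_0d_i)$ is weakly null and $\inf_i\|R_0d_i\|\ge3\rho$;*

(c) *for every $R\in\mathcal R$ there is $R_0\in\mathcal R_0$ with $\sup_i\|Rd_i-R_0d_i\|\le\kappa$.*

*Then there are $b\in(1-r)\hat c+r\operatorname{conv}\Gamma$ and $\gamma>0$ such that*
$$\sigma_S(Rb)\ge\sigma_P(Rb)+\gamma\qquad\forall R\in\mathcal R.\tag{2}$$
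*Moreover, $\gamma$ can be chosen to depend only on $L,M,\rho,\delta,r$ if, in addition,*

(d) *$\|\sum_{i\in I}R_0d_i\|\le M|I|^{1-1/M}$ for every $R_0\in\mathcal R_0$ and every nonempty finite set $I$.*

*Proof* For $m>n_0$ put $p_m(f)=\max_{n_0<n\le m}\langle f,x_n\rangle$. These functions increase to $\sigma_P$ uniformly on compact sets. Since $(q_n)$ is decreasing,
$$\sigma_S\ge p_m+\delta q_m.\tag{3}$$
Put $\theta=\min\{1/2,\kappa/(4M)\}$ and $t_l=r\theta^l$ for $l\ge1$. Then
$$\sum_{l\ge1}t_l\le r,\qquad 2M\sum_{k>l}t_k\le\kappa t_l.\tag{4}$$

Starting from $b_0=(1-r)\hat c+rc_\infty$, we choose integers $m_l$ and $i_1<i_2<\cdots$, and set $b_l=b_{l-1}+t_ld_{i_l}$. Given $b_{l-1}$, first choose $m_l>n_0$ so that
$$p_{m_l}\ge\sigma_P-\kappa t_l\quad\text{and}\quad q_{m_l}\le\kappa t_l\quad\text{on }\mathcal Rb_{l-1}.\tag{5}$$
Then choose $i_l$ so large that, for all $R_0\in\mathcal R_0$,
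$$\max_{n_0<n\le m_l}|\langle R_0d_{i_l},x_n\rangle|\le\kappa\quad\text{and}\quad q_{m_l}(R_0d_{i_l})\ge\rho.\tag{6}$$
This is possible for the following reason. For fixed $R_0$, as the index tends to infinity, the first quantity tends to $0$ and the second has lower limit at least $3\rho/2$, by (b) and Lemma 3.1. Both quantities are Lipschitz in $R_0$, uniformly in the index, and $\mathcal R_0$ is compact.

By Mazur's theorem, the distance from $0$ to $\operatorname{conv}\{R_0d_{i_1},\dots,R_0d_{i_N}\}$ decreases to $0$ as $N\to\infty$. This distance is continuous in $R_0$. Dini's theorem therefore gives $N$ such that
$$\operatorname{dist}\bigl(0,\operatorname{conv}\{R_0d_{i_1},\dots,R_0d_{i_N}\}\bigr)\le\frac{\delta\rho}{3L}\qquad\forall R_0\in\mathcal R_0.\tag{7}$$
Under (d), we may take the least $N$ with $MN^{-1/M}\le\delta\rho/(3L)$. Put $b=b_N$ and $\gamma=t_N\delta\rho/3$. By (4), $b\in(1-r)\hat c+r\operatorname{conv}\Gamma$. It remains to prove (2).

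Fix $R\in\mathcal R$, take $R_0$ as in (c), and put $f=Rb$. Let $z$ be a point of the weak\* closure of $P$ in $X^{**}$ with $\langle z,f\rangle=\sigma_P(f)$. Since $\|z\|\le L$, (7) gives $l\le N$ such that $u:=R_0d_{i_l}$ satisfies
$$\langle z,u\rangle\le\delta\rho/3 .$$
Put $g=Rb_{l-1}$. By (a), (c) and (4),
$$f=g+t_lu+w\quad\text{with}\quad\|w\|\le2\kappa t_l.$$
Together with (5) and (6), this yields
$$
\begin{aligned}
p_{m_l}(f)&\ge\sigma_P(g)-(2+2L)\kappa t_l,\\
q_{m_l}(f)&\ge(\rho-3\kappa)t_l,\\
\sigma_P(g)&\ge\langle z,g\rangle\ge\sigma_P(f)-(\delta\rho/3+2L\kappa)t_l .
\end{aligned}
$$
We insert these estimates in (3). Since $(5+4L)\kappa\le9L\kappa=\delta\rho/3$, we obtain
$$\sigma_S(f)-\sigma_P(f)\ge\bigl(2\delta\rho/3-(5+4L)\kappa\bigr)t_l\ge t_l\delta\rho/3\ge\gamma .\qquad∎$$

We can now prove existence on typical feasible sets.

**Theorem 3.1** *Let $X^*$ be separable. There is a dense $G_\delta$ subset $\mathcal G$ of $\mathcal B(X)$ such that every $A\in\mathcal G$ has the following property. If $Y$ is superreflexive, $C$ is normal, $F:A\to L(X,Y)$ is a compact mapping and $\mathcal K_F$ contains no compact operator, then $(F,A)$ is generically solvable. In particular, (WVVI) has a solution if $\operatorname{int}C\neq\emptyset$, and (VVI) has a solution if $C^\#\ne\emptyset$.*

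*Proof* We first construct $\mathcal G$. Let $j\ge2$ be an integer, $P\in\mathcal B(X)$ and $0<\delta<1/(2j)$. Fix $L\ge1$ with $P\subset LB_X$ and a dense sequence $(x_n)_{n\ge1}$ in $P$. Form $S$ as in Lemma 3.2. Then $S\subset2LB_X$ and $d_H(P,\overline{\operatorname{conv}}\,S)\le\delta$. Let $\gamma$ be the constant that the last part of the lemma assigns to $L$, $\delta$, $M=j$ and $\rho=r=1/j$. Choose $\tau>0$ with
$$\tau(1+16Lj/\gamma)<1/(2j).\tag{8}$$
Let $\mathcal U_j$ be the union, over all $P$ and $\delta$, of the open balls in $\mathcal B(X)$ with centre $\overline{\operatorname{conv}}\,S$ and radius $\tau$. This set is open and dense. Put $\mathcal G=\bigcap_j\mathcal U_j$.

Now let $A\in\mathcal G$, let $Y,C,F$ be as stated, and let $\bar c\in C^+$. Put $\Lambda=\bar c+C^+$ and $\mathcal T=\{-T^*:T\in\mathcal K_F\}$. Fix $R_1\in\mathcal T$. By (1), there is a bounded sequence $(c_i)$ in $\Lambda$ with $\inf_{i\ne k}\|R_1c_i-R_1c_k\|>0$. After passing to a subsequence, we may assume that

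- $c_i\to c_\infty\in\Lambda$ weakly,
- the vectors $d_i=c_i-c_\infty$ satisfy $\inf_i\|R_1d_i\|>0$, and
- $(d_i)$ is a basic sequence.

Since $Y^*$ is superreflexive, Proposition 2.2(i) applies to $(d_i)$. Choose a compact neighbourhood $\mathcal R$ of $R_1$ in $\mathcal T$ such that $\inf\{\|Rd_i\|:R\in\mathcal R,\ i\ge1\}>0$.

Fix $\hat c\in\Lambda$. For all large $j$, conditions (a)–(d) hold with $\mathcal R_0=\mathcal R$, $M=j$ and $\rho=1/j$, whatever the value of $\kappa$. For such a $j$, take data $P,\delta,S,\gamma,\tau$ witnessing that $A\in\mathcal U_j$. Lemma 3.2 with $r=1/j$ gives $b^{(j)}\in\Lambda$ such that
$$\sigma_S\ge\sigma_P+\gamma\quad\text{on}\quad K:=\mathcal Rb^{(j)}\subset jB_{X^*}.$$
For all large $n$ we have $q_n<\gamma/2$ on $K$. For these $n$, each $f\in K$ is smaller than $\sigma_S(f)-\gamma/2$ on $x_n+\delta W_n$. Thus finitely many of the sets $x_n+\delta W_n$ cover $S[K,\gamma/2]$, and so $\chi(S[K,\gamma/2])\le\delta$. Lemma 2.1(ii) and (8) give
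$$\beta(A,\mathcal Rb^{(j)})<1/j.$$

We have $b^{(j)}\to\hat c$, and $\hat c\in\Lambda$ was arbitrary. By Lemma 2.1(i), the set $\{c\in\Lambda:\beta(A,\mathcal Rc)<\varepsilon\}$ is therefore open and dense in $\Lambda$ for every $\varepsilon>0$. Hence $\beta(A,\mathcal Rc)=0$ for a residual set of $c\in\Lambda$. Finitely many of the neighbourhoods $\mathcal R$ cover $\mathcal T$, so the same holds for $\beta(A,\mathcal Tc)$. Lemma 2.1(iii) finishes the proof. ∎

The theorem applies, for instance, to (VVI) in $Y=\ell_p$ or $L_p[0,1]$, $1<p<\infty$, with the usual order. It has content whenever $X$ admits a noncompact operator into a superreflexive space. This is so for the James space, for the space of compact operators on $\ell_2$, and for $c_0\oplus\ell_2$, but not for $c_0$.

To treat arbitrary objective spaces, we iterate the construction. Let $\Lambda$ be a nonempty closed convex subset of a Banach space $E$. We call $R\in L(E,X^*)$ *diffuse on $\Lambda$* if there are a bounded sequence $(c_i)$ in $\Lambda$ and a point $c_\infty\in\Lambda$ such that $Rc_i\to Rc_\infty$ weakly but not in norm.

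**Proposition 3.1** *Let $X^*$ be separable, $A_0\in\mathcal B(X)$ and $0<\varepsilon<1$. There is a convex body $A\supset A_0$ with $d_H(A,A_0)\le\varepsilon$, symmetric if $A_0$ is, with the following property. Let $E$ be a Banach space, $\Lambda\subset E$ a nonempty closed convex set, and $\mathcal T\subset L(E,X^*)$ a nonempty compact set of operators that are diffuse on $\Lambda$. Then $\{c\in\Lambda:\beta(A,\mathcal Tc)=0\}$ is residual in $\Lambda$.*

*Proof* By a node we mean a finite strictly increasing sequence $s$ of positive integers. Its length is $|s|$, and we put $\max\emptyset=0$. Let $\delta_k=2^{-k-1}\varepsilon$ and $P_\emptyset=A_0+\frac\varepsilon2B_X$. Given $P_s$, choose a dense sequence $(x_{(s,n)})_{n>\max s}$ in $P_s$, and put
$$P_{(s,n)}=x_{(s,n)}+\delta_{|s|+1}W_n.$$
Let $Q_s$ be the union of the sets $P_t$ over all nodes $t$ that extend $s$, including $s$ itself. Put $Q=Q_\emptyset$. The sets $W_n$ are convex, contain $0$ and decrease. Therefore
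$$Q_s\subset x_s+2^{-|s|}\varepsilon W_{\max s}\qquad(s\ne\emptyset).\tag{9}$$
In particular, $P_\emptyset\subset Q\subset A_0+\varepsilon B_X$. Define $A=\overline{\operatorname{conv}}(Q\cup-Q)$ if $A_0$ is symmetric, and $A=\overline{\operatorname{conv}}\,Q$ otherwise. Fix $L\ge1$ with $Q\subset LB_X$.

Let $E,\Lambda,\mathcal T$ be given. After enlarging $\mathcal T$, we may assume that $\mathcal T=-\mathcal T$. We claim that, for every node $s$, the relatively open set
$$\Lambda_s=\{c\in\Lambda:\sigma_Q(Rc)>\sigma_{P_s}(Rc)\ \ \forall R\in\mathcal T\}$$
is dense in $\Lambda$.

Fix $R_0\in\mathcal T$. Choose $c_i,c_\infty$ as in the definition of diffuseness, and put $d_i=c_i-c_\infty$. After passing to a subsequence, we have $\inf_i\|R_0d_i\|\ge3\rho$ for some $\rho>0$. Put
$$\kappa=\frac{\delta_{|s|+1}\rho}{27L},\qquad\mathcal R=\{R\in\mathcal T:\|R-R_0\|\sup_i\|d_i\|\le\kappa\}.$$
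For every $\hat c\in\Lambda$ and $r\in(0,1)$, Lemma 3.2 applies with $P=P_s$, $\delta=\delta_{|s|+1}$, $\mathcal R_0=\{R_0\}$ and a suitable $M$. The set $S$ of the lemma is $\bigcup_nP_{(s,n)}\subset Q$. Letting $r\to0$, we see that the relatively open set
$$\{c\in\Lambda:\sigma_Q(Rc)>\sigma_{P_s}(Rc)\ \ \forall R\in\mathcal R\}$$
is dense in $\Lambda$. Finitely many of the neighbourhoods $\mathcal R$ cover $\mathcal T$, and the claim follows.

There are countably many nodes, so $\bigcap_s\Lambda_s$ is residual. Let $c$ belong to it, and put $K=\mathcal Tc$. By compactness,
$$\gamma_s:=\min_K(\sigma_Q-\sigma_{P_s})>0$$
for each node $s$. We show by induction on $k$ that there are $\eta_k>0$ and a finite set $\Sigma_k$ of nodes of length $k$ such that
$$Q[K,\eta_k]\subset\bigcup_{s\in\Sigma_k}Q_s.\tag{10}$$

For $k=0$ this is trivial. Assume (10), and choose $\eta_{k+1}\in(0,\eta_k)$ smaller than $\gamma_s/2$ for all $s\in\Sigma_k$. For $s\in\Sigma_k$ we have $Q_s=P_s\cup\bigcup_nQ_{(s,n)}$, and $P_s$ misses $Q[K,\eta_{k+1}]$. By (9), for all large $n$ and all $f\in K$,
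$$\sigma_{Q_{(s,n)}}(f)\le\sigma_{P_s}(f)+q_n(f)\le\sigma_Q(f)-\gamma_s/2 .$$
Thus only finitely many of the sets $Q_{(s,n)}$ meet $Q[K,\eta_{k+1}]$. This completes the induction.

By (9) and (10), $\chi(Q[K,\eta_k])\le2^{-k}\varepsilon$ for $k\ge1$. Since $K=-K$, the set $(Q\cup-Q)[K,\eta_k]$ lies in $Q[K,\eta_k]\cup-Q[K,\eta_k]$, so it obeys the same bound. Lemma 2.1(ii) with $\tau=0$ now gives $\beta(A,K)=0$. ∎

**Theorem 3.2** *Let $X^*$ be separable. The convex bodies $A$ with the following property are dense in $\mathcal B(X)$. For all $Y$ and $C$ and every compact mapping $F:A\to L(X,Y)$ such that $T^*$ is diffuse on $C^+$ for each $T\in\mathcal K_F$, the pair $(F,A)$ is generically solvable. The condition on $\mathcal K_F$ holds in each of the following cases:*

(i) *$C$ is normal, and every $T\in\mathcal K_F$ is weakly compact but not compact;*

(ii) *$X^*$ does not contain $\ell_1$, $Y$ is infinite-dimensional, $\operatorname{int}C^+\ne\emptyset$, and every $T\in\mathcal K_F$ is surjective.*

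*Proof* Diffuseness is preserved by translating $\Lambda$ and by changing the sign of the operator. The first assertion therefore follows from Lemma 2.1(iii) and Proposition 3.1, applied with $\Lambda=\bar c+C^+$ and $\mathcal T=\{-T^*:T\in\mathcal K_F\}$.

In case (i), $T^*$ is weakly compact by Gantmacher's theorem. The set $T^*(C^+\cap B_{Y^*})$ is weak\* compact, hence weakly closed, hence weakly compact. By (1), it contains a sequence with no norm convergent subsequence. By the Eberlein–Šmulian theorem, a subsequence converges weakly to a point of the set. Thus $T^*$ is diffuse on $C^+$.

In case (ii), $T^*$ is an isomorphic embedding, so $Y^*$ does not contain $\ell_1$. Proposition 2.2(ii) gives a normalized weakly null sequence $(d_i)$ in $Y^*$. Take $c_\infty\in\operatorname{int}C^+$ and $c_i=c_\infty+td_i$ with $t>0$ small. ∎

*Remark* Case (i) covers countable families of criteria with the coordinatewise order. Let $A$ be as in Theorem 3.2, let $\Phi:A\to X^*$ be continuous with relatively compact range, and let $f_i\to0$ weakly but not in norm in $X^*$. Define $F:A\to L(X,\ell_\infty)$ by
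$$F(a)x=(\langle\Phi(a)+f_i,x\rangle)_{i\ge1}.$$
Every member of $\mathcal K_F$ differs by an operator of rank at most one from the weakly compact, noncompact operator $x\mapsto(\langle f_i,x\rangle)_i$. Hence (VVI) has a solution.

Taking $A_0=B_X$, $E=X^*$ and $\mathcal T=\{\mathrm{Id}\}$ in Proposition 3.1, we obtain a relative form of the Bishop–Phelps theorem.

**Corollary 3.1** *Let $X^*$ be separable. There are equivalent norms on $X$, arbitrarily close to the given one, with the following property. The norm-attaining functionals are residual in every closed convex subset of $X^*$ that contains a sequence converging weakly but not in norm. In particular, they are residual in every weakly compact convex set that is not norm compact.*

The next example shows that the restrictions on $F$ and $A$ in Theorems 3.1 and 3.2 cannot simply be omitted.

**Example 3.1** Let $X=c_0\oplus\ell_2$, $Y=\ell_2$ and $C=\{y:\|y\|\le2y_1\}$. Then $\operatorname{int}C^+\neq\emptyset$, and the first unit vector $e$ lies in $\operatorname{int}C$.

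(a) *Compact operators cannot be admitted.* Let $A$ be any convex body. By James' theorem, some $g\in X^*$ does not attain its infimum on $A$. Then (WVVI) has no solution for the constant mapping $F(a)x=\langle g,x\rangle e$.

(b) *There are exceptional feasible sets.* Let $A=B_{c_0}\times B_{\ell_2}$ and
$$T(u,v)=v+\Bigl(\sum_i2^{-i}u_i\Bigr)e.$$
The operator $T$ maps onto $\ell_2$. At every point of $A$, the sum can be decreased without changing $v$. Hence (WVVI) has no solution for $F\equiv T$.

(c) *A bounded range of $F$ is not enough.* Let $A$ be any convex body. Since $A$ is not compact, Ref. [14] gives a Lipschitz map $h:A\to A$ and $d>0$ with $\|a-h(a)\|\ge2d$ on $A$. A partition of unity gives a continuous $\Phi:A\to B_{X^*}$ with $\langle\Phi(a),a-h(a)\rangle\ge d$. With $T$ as in (b), put
$$F(a)x=\langle\Phi(a),x\rangle e+\eta Tx .$$
For $\eta>0$, this mapping is continuous and bounded, and it stays at a positive distance from the compact operators. If $\eta$ is small, then $F(a)(h(a)-a)\in-\operatorname{int}C$ for every $a\in A$. Thus (WVVI) has no solution.

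We finally show that the assumption on $\ell_1$ in Theorem 3.2(ii) is necessary. The argument combines James' method for constructing non-attaining functionals [10] with his blocking argument in $\ell_1$ [11]. For $C(K)$ and $L_1$ spaces with their usual norms, compare Ref. [1].

**Proposition 3.2** *Suppose that $X^*$ is separable and contains $\ell_1$, and let $A\subset X$ be a convex body. There is a surjective $T\in L(X,c_0)$ such that no functional $T^*y$ with $y\in\ell_1\setminus\{0\}$ attains its supremum on $A$.*

*Proof* We may assume that $0\in\operatorname{int}A$. Proposition 2.2(iii) gives a surjection $U\in L(X,c_0)$. The function $\sigma(u)=\sigma_A(U^*u)$ is convex and Lipschitz on $\ell_1$, and $\sigma(u)\ge\alpha\|u\|$ for some $\alpha>0$. By a block subspace we mean the closed span of an infinite sequence of unit vectors of $\ell_1$ with successive finite supports.

We first prove the following claim. If $\varphi$ is convex and Lipschitz on $\ell_1$ and $\eta>0$, then every block subspace $H$ contains a block subspace on whose unit sphere $\varphi$ oscillates by at most $6\eta$.

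Put $\psi(v)=(\varphi(v)+\varphi(-v))/2$. Let $\mu_n$ be the infimum of $\psi$ over the finitely supported unit vectors of $H$ that are supported beyond $n$. The numbers $\mu_n$ increase to a finite limit $\mu$. Fix $n$ with $\mu_n>\mu-\eta$. Choose unit vectors $v_k\in H$ with successive finite supports beyond $n$ such that $\psi(v_k)<\mu+\eta$. After passing to a subsequence, we have $|\varphi(v_k)-\varphi(v_l)|\le\eta$ for all $k,l$.

By convexity, the unit vectors $w_k=(v_{2k}-v_{2k-1})/2$ satisfy $\varphi(\pm w_k)\le\mu+2\eta$. Every unit vector $v$ in their span is a convex combination of the vectors $\pm w_k$. Thus $\varphi(\pm v)\le\mu+2\eta$, and
$$\varphi(v)=2\psi(v)-\varphi(-v)\ge\mu-4\eta.$$
This proves the claim.

Put $\varepsilon_n=4^{-n-2}\alpha$ for $n\ge0$. We choose inductively block subspaces $H_0\supset H_1\supset\cdots$ and unit vectors $h_{n+1}\in H_n$ with successive finite supports, so that
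$$|\sigma(u+v)-\sigma(u+v')|\le\varepsilon_n\tag{11}$$
whenever $u\in\operatorname{span}\{h_1,\dots,h_n\}$, $\|u\|\le1$, $v,v'\in H_n$ and $\|v\|=\|v'\|\le1$. To obtain $H_n$, apply the claim successively to the functions $v\mapsto\sigma(u+tv)$. Here $(u,t)$ runs through a sufficiently fine finite net of the compact set of pairs with $u$ as above and $0\le t\le1$.

Partition $\mathbb N$ into infinite sets $\{k(i,1)<k(i,2)<\cdots\}$, $i\ge1$, and put
$$f_i=\sum_{l\ge1}2^{-l}h_{k(i,l)},\qquad Tx=(\langle f_i,Ux\rangle)_{i\ge1}.$$
The $f_i$ are disjointly supported unit vectors. Hence $T$ maps into $c_0$, and $T^*y=U^*\sum_iy_if_i$ is bounded below. Thus $T$ is onto.

Let $\|y\|=1$, and write $u=\sum_iy_if_i=\sum_ka_kh_k$. For $n\ge0$, put
$$u_n=\sum_{k\le n}a_kh_k,\qquad r_n=\|u-u_n\|,\qquad s_n=\frac{\sigma(u)-\sigma(u_n)}{r_n}.$$
Since $k(i,l)\ge l$, we have $r_n\ge2^{-n}$. With $\lambda=r_{n+1}/r_n$ and a suitable sign,
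$$u_{n+1}=\lambda u_n+(1-\lambda)(u_n\pm r_nh_{n+1}).$$
By (11), $\sigma(u_n\pm r_nh_{n+1})\le\sigma(u)+\varepsilon_n$. Convexity now gives $s_{n+1}\ge s_n-2^{n+1}\varepsilon_n$. Since $s_0\ge\alpha$, it follows that $s_n\ge3\alpha/4$ for all $n$.

If $T^*y$ attained its supremum at $x\in A$, we would have
$$s_n\le\frac{\langle u-u_n,Ux\rangle}{r_n}\le\sup_{k>n}|\langle h_k,Ux\rangle|\to0,$$
which is a contradiction. ∎

**Theorem 3.3** *For a Banach space $X$ with separable dual, the following are equivalent.*

(i) *$X^*$ does not contain $\ell_1$.*

(ii) *There is a convex body $A\subset X$ on which (VVI) has a solution whenever $Y$ is infinite-dimensional, $\operatorname{int}C^+\ne\emptyset$, $F$ is a compact mapping and every $T\in\mathcal K_F$ is surjective.*

(iii) *$X$ has an equivalent norm whose norm-attaining functionals are residual in every infinite-dimensional closed affine subspace of $X^*$.*

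*When these conditions hold, the bodies in (ii) are dense in $\mathcal B(X)$.*

*Proof* Assume (i). Since $\operatorname{int}C^+\subset C^\#$, Theorem 3.2(ii) gives (ii) and the density assertion. By Proposition 2.2(ii), every infinite-dimensional closed affine subspace of $X^*$ contains a sequence that converges weakly but not in norm. Thus Corollary 3.1 gives (iii).

Now assume that (i) fails. Let $A$ be any convex body, and take $T$ from Proposition 3.2. The cone $C=\{y\in c_0:\|y\|\le2y_1\}$ and its dual cone both have interior points. For $F\equiv T$, no gap $G_c$ with $c\neq0$ has a zero. By [19, Corollary 3.1], (WVVI) has no solution, and hence neither has (VVI). So (ii) fails. If $A$ is the unit ball of an equivalent norm, then the closed infinite-dimensional subspace $T^*(\ell_1)$ contains no nonzero norm-attaining functional. So (iii) fails as well. ∎

*Remark* We do not know whether the dense family in Theorem 3.2 is always residual, nor how far separability of $X^*$ can be relaxed.
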